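# Online Matrix Completion beyond Hilbert Space: Optimal Regret for ℓ_p-Factorizations and a Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online prediction of an $m\times n$ matrix against comparators $U_{ij}=\langle P_i,Q_j\rangle$ whose unknown factors have arbitrary dimension and satisfy $\|P_i\|_{p'}\le1$ and $\|Q_j\|_p\le 1$. The case $p=2$ is solved optimally by the log-determinant regularizer. For every fixed $p\ge2$ and all $T\ge mn$, we show that the minimax regret has order $\sqrt{(m+nm^{1-2/p})T}$. When $p$ is an even integer, we attain this rate in polynomial time with a log-determinant regularizer on a tensor power. The same algorithm handles Schatten classes and side information on the columns. For every other $p\geq 2$, the rate cannot be attained in polynomial time, under a hypothesis on random constraint satisfaction problems. Consequently, learning the features costs only a constant factor from $n^{p/2}$ rows on, whereas the threshold for efficient algorithms is $n^{\lceil p/2\rceil}$ rows.

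**Keywords:** online matrix completion; log-determinant; factorization norm; side information; computational–statistical gap

**MSC:** 68W27

## 1. Introduction

In online matrix completion, an adversary asks for the entries of an $m\times n$ matrix one at a time, and the algorithm is compared with the best matrix in a class. The standard class is the max-norm ball. It consists of the matrices $U_{ij}=\langle P_i,Q_j\rangle$ whose factors lie in a Euclidean unit ball of any dimension. Here $P_i$ is a linear predictor for row $i$ and $Q_j$ is a feature vector for column $j$. Neither is given to the algorithm.

Hazan et al. [2] obtained regret $O(\sqrt{(m+n)T\ln(m+n)})$ for this class efficiently. Christiano [3] and Moridomi et al. [4] showed how the log-determinant regularizer removes the logarithm. Herbster et al. [5,6] developed mistake bounds and introduced side information. Liu et al. [1] then used the regularizer $-\ln\det(\Gamma W\Gamma+E)$ to remove the logarithm in the presence of side information. They also observed that, for $m\ge n$, their algorithm is about as good as support vector machines that are given the best features. So for Euclidean margins, the features come for free once there are $n$ rows.

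When the features are known, Euclidean geometry is only one option. The $p$-norm algorithms [7,8], which interpolate between Perceptron and Winnow, compete with $\|P_i\|_{p'}\le1$ when $\|Q_j\|_p\le1$. Running one for each row gives regret $O(\sqrt{pmT})$. We ask how many rows are needed before these features also come for free, and whether an efficient algorithm can achieve this. A reduction to the max-norm loses a polynomial factor, however many rows there are.

Our approach starts from the following fact. For $p=2r$, the $\ell_p$-norm of a vector is the $r$-th root of the Euclidean norm of its entrywise $r$-th power. We keep a Gram matrix of these powers, regularized as in [1], and use it to define a norm on the rows. This norm is concave in the Gram matrix, so it can be optimized. We never require it to be a norm globally. The analysis needs only $r$ convex inequalities per round, and we add these as the rounds arrive.

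The closest earlier work that we know of is by Hazan and Ma [9]. They use sum-of-squares relaxations with higher moments for $\ell_1/\ell_\infty$ dictionary learning, with randomly sampled entries and $n^{O(p)}$ rows. Barak et al. [10] certify the $2\to4$ norm of a random matrix with about $n^2$ rows. The use of higher moments comes from these works, which do not treat adversarial sequences or minimax regret. Awasthi et al. [11] proved a computational lower bound for online local learning from planted clique. Our lower bound follows the reductions from refutation to learning in [12,13].

The contributions of this paper are as follows.

1. For even $p$, we give a polynomial-time algorithm with regret $7\sqrt{p\max\{m,\mathcal Dm^{1-2/p}\}T}$. Here $\mathcal D$ is a quasi-dimension of the columns, at most $n$ without side information. One algorithm covers $\ell_p$ and the Schatten class $S_p$ in all dimensions.
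2. We determine the minimax regret for every real $p\ge2$ and $T\ge mn$, up to a factor depending on $p$. This shows unconditionally that the algorithm is optimal without side information.
3. Under Hypothesis 1 below, this rate is attainable in polynomial time if and only if $p$ is an even integer. The least exponent $s$ in a bound $O(\sqrt{(m+n^s)T})$ is $p/2$ in general and $\lceil p/2\rceil$ in polynomial time. In particular, the efficient exponent jumps from $1$ to $2$ as soon as $p$ exceeds $2$.

Section 2 formulates the problem and shows why the max-norm is insufficient. Section 3 gives the algorithm and its analysis. Section 4 proves the minimax bound and the dichotomy, and Section 5 treats the batch setting. Appendix A proves a martingale inequality used in Section 4.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $E$ for an identity matrix, $e_j$ for a standard basis vector, and $A\bullet B=\mathrm{Tr}(A^\top B)$. The conjugate exponent of $p$ is $p'$. All normed spaces are real and finite-dimensional. The Schatten class $S_p^k$ consists of the complex $k\times k$ matrices, normed by the $\ell_p$-norm of the singular values and regarded as a real space. Constants in $O_p(\cdot)$ depend only on $p$.

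### 2.1. Matrices That Factor through a Normed Space

For a normed space $X$, let
$$\mathcal U(X)=\{U\in\mathbb R^{m\times n}:U_{ij}=\langle P_i,Q_j\rangle,\ \|P_i\|_{X^*}\le1,\ \|Q_j\|_X\le1\}.$$
Put $\mathcal U_p=\bigcup_k\mathcal U(\ell_p^k)$ and $\mathcal S_p=\bigcup_k\mathcal U(S_p^k)$. Taking diagonal factors shows that $\mathcal U_p\subseteq\mathcal S_p$. These classes are closed under negation, and their entries lie in $[-1,1]$. Transposition exchanges $p$ and $p'$, so we assume $2\le p<\infty$.

On each round $t\in[T]$:

1. The environment selects $(i_t,j_t)\in[m]\times[n]$.
2. The algorithm predicts $\hat u_t\in\mathbb R$.
3. The environment reveals a convex $1$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$.

If $g_t\in[-1,1]$ is a subgradient of $\ell_t$ at $\hat u_t$, then
$$\mathrm{Regret}(T,\mathcal U):=\sup_{U\in\mathcal U}\sum_{t}\big(\ell_t(\hat u_t)-\ell_t(U_{i_tj_t})\big)\le\sup_{U\in\mathcal U}\sum_tg_t(\hat u_t-U_{i_tj_t}).\tag{1}$$
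Polynomial time means polynomial in $m$, $n$, $T$ and the input length, for fixed $p$.

### 2.2. A Naive Reduction

One can enclose $\mathcal U_p$ in a multiple of the max-norm ball $\mathcal U_2$ and apply [1]. The next example shows what this costs.

**Example 1.** Let $n$ be a power of two dividing $m$. Stack $m/n$ copies of an $n\times n$ Hadamard matrix and multiply by $n^{-1/p}$. The resulting matrix $U$ lies in $\mathcal U_p$, with standard basis vectors as the $P_i$. Its trace norm is $n^{1-1/p}\sqrt m$, while matrices in $\mathcal U_2$ have trace norm at most $\sqrt{mn}$. So the required multiple is at least $n^{1/2-1/p}$, and the resulting bound has order at least $n^{1/2-1/p}\sqrt{mT}$.

For $p=4$ and $m=n^2$, this bound is nontrivial only after about $\sqrt n$ observations per row. The algorithm below needs a constant number.

## 3. Algorithm for Even Exponents

Throughout this section, $p=2r$ for a positive integer $r$.

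**Definition 1.** A normed space $X$ is *Hilbertian of order $r$* if there is an $r$-linear map $\psi$ from $X^r$ to a Euclidean space such that
$$\|\psi(q_1,\dots,q_r)\|\le\prod_{a=1}^r\|q_a\|_X\quad\text{and}\quad\|\psi(q,\dots,q)\|=\|q\|_X^r .$$

For $\ell_{2r}^k$, take the entrywise product. For $S_{2r}^k$, take the alternating product $q_1q_2^*q_3\cdots$ with the Frobenius norm. In both cases the required inequality is Hölder's.

As in [1,6], side information on the columns is a positive definite $n\times n$ matrix $N$. Put
$$\alpha_N=\max_j(N^{-1})_{jj},\qquad K=(\alpha_NN)^{-1},\qquad\Gamma=\big(\sqrt{\alpha_NN}\big)^{\otimes r}.$$
Then $K_{jj}\le1$ and $\Gamma^{-2}=K^{\otimes r}$. Let $W_Q$ be the $n^r\times n^r$ Gram matrix of the vectors $\psi(Q_{j_1},\dots,Q_{j_r})$. The *quasi-dimension* of $Q$ is
$$\mathcal D_N(Q)=\mathrm{Tr}(\Gamma W_Q\Gamma)^{1/r}.$$
If $N=E$, then $\mathcal D_N(Q)\le n$. If $X=\ell_p^k$ and $v_1,\dots,v_k$ are the columns of the $n\times k$ matrix $Q$, then
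$$\mathcal D_N(Q)=\alpha_N\Big(\sum_a(v_a^\top Nv_a)^r\Big)^{1/r}.$$
For $r=1$, this is the column term of the quasi-dimension in [1].

For a positive semi-definite $n^r\times n^r$ matrix $W$, write $\langle\xi,\xi'\rangle_W=\xi^\top(W+\Gamma^{-2})\xi'$, with associated norm $|\xi|_W$. The potential of a row with state $z\in\mathbb R^n$ is
$$F(z,W)=\big(1+|z^{\otimes r}|_W^2\big)^{1/p}.$$
It is concave in $W$.

**Algorithm 1.** The parameters are $\eta>0$ and an estimate $\widehat{\mathcal D}$. Set
$$C=\max\{m,\widehat{\mathcal D}m^{1-2/p}\},\qquad\kappa=\sqrt{C/m}.$$
Initialize $z_{1,i}=0$ for all $i$, and $\mathcal K_0=\{W\succeq0:\mathrm{Tr}(\Gamma W\Gamma)\le m\}$. On round $t$:

1. Receive $(i_t,j_t)$ and put $z=z_{t,i_t}$. For $0\le a\le r$, let $\xi_a$ be the average of $z^{\otimes(r-a)}\otimes e_{j_t}^{\otimes a}$ over all orderings of its factors.
2. Let $\mathcal K_t$ consist of those $W\in\mathcal K_{t-1}$ that satisfy
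$$|\xi_a|_W^2\le2^{a/r}\big(1+|\xi_0|_W^2\big)^{1-a/r}\qquad(a=1,\dots,r).\tag{2}$$
3. Let $W_t$ maximize over $\mathcal K_t$ the function
$$\Psi_t(W)=\sum_{i=1}^mF(z_{t,i},W)+\ln\det(\Gamma W\Gamma+E).$$
4. Predict $\hat u_t=\kappa\,\pi_t(W_t)$, where $\pi_t(W)=\langle\xi_0,\xi_1\rangle_W/F(z,W)^{p-1}$.
5. Receive $g_t$ and set $z_{t+1,i_t}=z-\eta g_te_{j_t}$. Keep the other rows unchanged.

Each constraint in (2) bounds an affine function of $W$ by a concave one. Hence step 3 is a convex program.

**Theorem 1 (Main Theorem).** *Let $X$ be Hilbertian of order $r$, and let $U\in\mathcal U(X)$ have a factorization with $\mathcal D_N(Q)\le\widehat{\mathcal D}$. If $\eta\le1/(2p)$, then for all $g_1,\dots,g_T\in[-1,1]$,*
$$\sum_tg_t(\hat u_t-U_{i_tj_t})\le\kappa\Big(\frac{2m}{\eta}+6p\eta\sum_tg_t^2\Big).\tag{3}$$
*In particular, take $\eta=\sqrt{m/(3pT)}$ if $T\ge4pm/3$, and predict $0$ throughout otherwise. Then the left side of (3), and hence the regret, is at most $7\sqrt{pCT}$.*

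The algorithm is not given $X$, its dimension, or $\psi$. For $p=2$, we recover the bound of [1] with no side information on the rows. The proof rests on the following one-step inequality.

**Proposition 1 (Main Proposition).** *If $\eta\le1/(2p)$, then every $W\in\mathcal K_t$ satisfies*
$$\Psi_{t+1}(W)\le\Psi_t(W_t)-\eta g_t\pi_t(W_t)+6p\eta^2g_t^2 .$$

### Proof of the Main Proposition and Theorem

We first check that the added constraints never exclude a comparator.

**Lemma 1.** *For $Q$ as in Theorem 1, the matrix $W^*=W_{Q/\kappa}$ belongs to every $\mathcal K_t$. Moreover, $F(z,W^*)\ge\|\sum_jz_jQ_j\|_X/\kappa$ for all $z$.*

**Proof.** We have $\mathrm{Tr}(\Gamma W^*\Gamma)\le(\widehat{\mathcal D}/\kappa^2)^r\le m$. Put $A=\|\sum_jz_jQ_j\|_X^2/\kappa^2$ and $B=z^\top Kz$. By Definition 1,
$$|\xi_0|_{W^*}^2=A^r+B^r,$$
which proves the second claim. Since $\|Q_j/\kappa\|_X\le1$ and $K_{jj}\le1$, the triangle inequality and Definition 1 give
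$$|\xi_a|_{W^*}^2\le A^{r-a}+B^{r-a}\le2^{a/r}(A^r+B^r)^{1-a/r}.$$
The last step uses concavity of $x\mapsto x^{1-a/r}$. Thus (2) holds. □

Now fix a round $t$ and put $c=2^{1/p}\le\sqrt2$. For $W\in\mathcal K_t$, write $F=F(z,W)\ge1$. By (2) and Cauchy–Schwarz,
$$|\xi_a|_W\le c^aF^{r-a}\quad(0\le a\le r),\qquad|\pi_t(W)|\le c.\tag{4}$$

**Lemma 2.** *If $W\in\mathcal K_t$ and $|h|\le1/(2p)$, then*
$$F(z+he_{j_t},W)\le F(z,W)+h\,\pi_t(W)+2ph^2.$$

**Proof.** We have $(z+he_{j_t})^{\otimes r}=\sum_a\binom rah^a\xi_a$. In the squared norm of this sum, the term linear in $h$ is $phF^{p-1}\pi_t(W)$. By (4) and Vandermonde's identity, the terms of degree $b$ sum to at most $\binom pb|ch|^bF^{p-b}$.

Put $x=pc|h|/F\le1$. The terms of degree at least two sum to at most $F^p(e^x-1-x)\le F^px^2$. Therefore
$$F(z+he_{j_t},W)^p\le F^p\big(1+ph\,\pi_t(W)/F+x^2\big).$$
Take $p$-th roots and use $(1+y)^{1/p}\le1+y/p$ together with $c^2/F\le2$. □

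The next lemma shows that the log-determinant controls the prediction, even though the prediction is nonlinear in $W$.

**Lemma 3.** *Every $W\in\mathcal K_t$ satisfies*
$$\Psi_t(W)\le\Psi_t(W_t)-\tfrac1{32}\big(\pi_t(W)-\pi_t(W_t)\big)^2.$$

**Proof.** Let $H=W_t+\Gamma^{-2}$. Let $\mu_1,\mu_2,\ldots>-1$ be the eigenvalues of $H^{-1/2}(W-W_t)H^{-1/2}$, and put $\delta=\max_k|\mu_k|$. Concavity of the row potentials and first-order optimality of $W_t$ give
$$\Psi_t(W_t)-\Psi_t(W)\ge\sum_k\big(\mu_k-\ln(1+\mu_k)\big)\ge\tfrac14\min\{\delta,1\}^2.$$
It therefore suffices to show that
$$|\pi_t(W)-\pi_t(W_t)|\le2c\min\{\delta,1\}.$$

For $\delta\ge1$, this follows from (4). Suppose that $\delta<1$. For all $\xi,\xi'$,
$$|\langle\xi,\xi'\rangle_W-\langle\xi,\xi'\rangle_{W_t}|\le\delta\,|\xi|_{W_t}|\xi'|_{W_t}.$$
Taking $\xi=\xi'=\xi_0$ shows that $\lambda=(F(z,W)/F(z,W_t))^{p-1}$ lies in $[1-\delta,1+\delta]$. Taking $\xi=\xi_0$ and $\xi'=\xi_1$, and using (4), gives $|\lambda\pi_t(W)-\pi_t(W_t)|\le c\delta$. Hence
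$$|\pi_t(W)-\pi_t(W_t)|\le|1-\lambda|\,|\pi_t(W)|+c\delta\le2c\delta.\qquad□$$

**Proof of Proposition 1.** Put $h=-\eta g_t$ and $\Delta=\pi_t(W)-\pi_t(W_t)$. Lemmas 2 and 3 give
$$\Psi_{t+1}(W)\le\Psi_t(W_t)+h\,\pi_t(W_t)+2ph^2+h\Delta-\Delta^2/32 .$$
Finally, $h\Delta-\Delta^2/32\le8h^2\le4ph^2$. □

**Proof of Theorem 1.** On $\mathcal K_0$ we have
$$0\le\ln\det(\Gamma W\Gamma+E)\le\mathrm{Tr}(\Gamma W\Gamma)\le m,$$
so $\Psi_1(W_1)\le2m$. Apply Proposition 1 with $W=W_{t+1}\in\mathcal K_t$ for $t<T$, and with $W=W^*$ for $t=T$. Summing gives
$$\Psi_{T+1}(W^*)\le2m-\frac\eta\kappa\sum_tg_t\hat u_t+6p\eta^2\sum_tg_t^2 .$$
On the other hand, Lemma 1 and $\|P_i\|_{X^*}\le1$ give
$$\Psi_{T+1}(W^*)\ge\frac1\kappa\sum_i\Big\langle P_i,\sum_j(z_{T+1,i})_jQ_j\Big\rangle=-\frac\eta\kappa\sum_tg_tU_{i_tj_t}.$$
This proves (3).

If $T\ge4pm/3$, the stated $\eta$ is admissible and yields $4\sqrt3\,\kappa\sqrt{pmT}\le7\sqrt{pCT}$. Otherwise, predicting $0$ costs at most $T\le7\sqrt{pCT}$. □

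**Remark 1 (Running time).** The set $\mathcal K_t$ is bounded and has an explicit separation oracle. At $W=0$, each constraint (2) has slack at least $2^{1/r}-1$, and $\|\xi_a\|_2\le T^r$. So $\mathcal K_t$ contains $\{0\preceq W\preceq\varepsilon_0E\}$ for some $\varepsilon_0>0$ of polynomial bit length. The ellipsoid method [14] therefore finds a feasible $\varepsilon$-maximizer in time polynomial in $n^r$, $m$, $T$, the input length and $\ln(1/\varepsilon)$.

By Lemma 3, using this point changes a prediction by at most $\kappa\sqrt{32\varepsilon}$. Since (3) holds for arbitrary $g_t$, the total extra regret is at most $\kappa T\sqrt{32\varepsilon}$, which can be made negligible.

## 4. Application to ℓ_p-Factorizations

Until Section 4.5 there is no side information, so $N=E$ and $\widehat{\mathcal D}=n$. Write
$$C_p=\max\{m,\ nm^{1-2/p}\},$$
and note that $C_p\le\max\{m,n^{p/2}\}$.

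### 4.1. Statement of the Dichotomy

Let $\mathcal C\subseteq\{\pm1\}^d$ be a binary linear code. It is *$w$-wise uniform* if any $w$ coordinates of a random codeword are independent uniform signs. A *constraint* on $x\in\{\pm1\}^\nu$ consists of distinct indices $J_1,\dots,J_d\in[\nu]$ and signs $y\in\{\pm1\}^d$. It is satisfied if $(y_bx_{J_b})_{b\le d}\in\mathcal C$. A *random instance* consists of independent uniform constraints.

**Hypothesis 1.** *Fix a $w$-wise uniform linear code with $w\ge3$, and fix $1<s<(w+1)/2$. No randomized polynomial-time algorithm, given $\Theta(\nu^s)$ constraints, has both of the following properties:*

- *it accepts with probability at least $3/4$ whenever some assignment satisfies at least half of the constraints;*
- *it rejects a random instance with probability $1-o(1)$.*

This is a hypothesis of the type introduced by Feige [15]. Kothari et al. [16] proved that, at these densities, sum-of-squares of degree $\nu^{\Omega(1)}$ cannot certify even that a random instance is unsatisfiable. Allowing violated constraints prevents the direct attack by Gaussian elimination.

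**Theorem 2.** *Fix $2\le p<\infty$.*

*(a) The minimax regret against $\mathcal U_p$ is $O_p(\sqrt{C_pT})$ for all $T$. It is at least $\frac12\sqrt{C_pT}$ for $T\ge mn$.*

*(b) A polynomial-time algorithm has regret $O(\sqrt{p(m+n^{\lceil p/2\rceil})T})$ against $\mathcal S_p$, and hence against $\mathcal U_p$. Its regret is $O(\sqrt{pC_pT})$ if $p$ is an even integer, if $m\le n^{\lfloor p/2\rfloor}$, or if $m\ge n^{\lceil p/2\rceil}$.*

*(c) Assume Hypothesis 1. Let $1<s<\lceil p/2\rceil$ be rational and let $m=\lceil n^s\rceil$. Let $T=T(n)\ge mn$ be polynomially bounded and efficiently computable. Then no randomized polynomial-time algorithm has expected regret $O(\sqrt{mT})$ against $\mathcal U_p$.*

**Corollary 1.** *The least $s$ for which regret $O_p(\sqrt{(m+n^s)T})$ against $\mathcal U_p$ is attainable for all $m,n,T$ is $p/2$. Under Hypothesis 1, the least such $s$ for polynomial-time algorithms is $\lceil p/2\rceil$. Under the same hypothesis, regret $O_p(\sqrt{C_pT})$ is attainable in polynomial time for all $m,n$ and $T\ge mn$ if and only if $p$ is an even integer.*

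**Proof.** For $s<p/2$ and $m=\lceil n^s\rceil$, the ratio $C_p/m$ is unbounded, so (a) gives the first claim. The second follows from the first together with (b) and (c). For even $p$, the third follows from (b). For any other $p$, choose a rational $s\in[p/2,\lceil p/2\rceil)$ in (c). Then $C_p=m$. □

### 4.2. Efficient Bounds for Every Exponent

**Proof of Theorem 2(b).** For even $p$, apply Theorem 1 and Remark 1. Otherwise, put $p_0=2\lfloor p/2\rfloor$ and $p_1=p_0+2$, and define $\theta$ by $1/p=(1-\theta)/p_0+\theta/p_1$.

Let $h_p(G)=\sup_{U\in\mathcal S_p}G\bullet U$. This is the supremum over $k$ of the norm of $G$ as an operator from $\ell_\infty^n(S_p^k)$ to $\ell_1^m(S_p^k)$. Both families of spaces are isometric complex interpolation scales in $1/p$ [17,18]. Therefore
$$h_p(G)\le h_{p_0}(G)^{1-\theta}\,h_{p_1}(G)^\theta.\tag{5}$$

Run the algorithm of Theorem 1 for both $p_0$ and $p_1$, with predictions $\hat u_t^0$ and $\hat u_t^1$. Put $R_a=7\sqrt{p_aC_{p_a}T}$ and $R=R_0^{1-\theta}R_1^\theta$. Predict
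$$\hat u_t=(1-\theta)\frac R{R_0}\hat u_t^0+\theta\frac R{R_1}\hat u_t^1,$$
and give both copies the subgradient $g_t$ at $\hat u_t$.

Let $G=\sum_tg_te_{i_t}e_{j_t}^\top$. Theorem 1 says that $\sum_tg_t\hat u_t^a+h_{p_a}(G)\le R_a$ for $a=0,1$. By (5) and the weighted arithmetic–geometric mean inequality,
$$h_p(G)\le(1-\theta)\frac R{R_0}h_{p_0}(G)+\theta\frac R{R_1}h_{p_1}(G).$$
Hence $\sum_tg_t\hat u_t+h_p(G)\le R$, and the regret is at most $R$ by (1).

We always have $R\le R_1$, which gives the first bound. If $m\ge n^{p_1/2}$, then $C_{p_0}=C_p=C_{p_1}=m$. If $m\le n^{p_0/2}$, then $C_q=nm^{1-2/q}$ for all $q\ge p_0$. In both cases $C_{p_0}^{1-\theta}C_{p_1}^\theta=C_p$. □

### 4.3. The Minimax Regret

For the remaining shapes we need an inequality that holds at every real exponent. It is proved in Appendix A.

**Proposition 2.** *Let $p>2$. Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, and let each $(i_t,j_t)$ be a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Then*
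$$\mathbb E\sup_{U\in\mathcal U_p}\sum_t\epsilon_tU_{i_tj_t}=O_p\big(\sqrt{C_pT}\big).$$

**Proof of Theorem 2(a).** The upper bound for $p=2$ follows from (b). For $p>2$, we use the relaxation method of [19]. Define convex functions by
$$V_T(G)=\sup_{U\in\mathcal U_p}G\bullet U,\qquad V_{t-1}(G)=\max_{i,j}\frac{V_t(G+e_ie_j^\top)+V_t(G-e_ie_j^\top)}2 .$$
With $L_t=e_{i_t}e_{j_t}^\top$ and $G_t=\sum_{s\le t}g_sL_s$, predict
$$\hat u_t=\tfrac12\big(V_t(G_{t-1}-L_t)-V_t(G_{t-1}+L_t)\big).$$
The inequality $g\hat u_t+V_t(G_{t-1}+gL_t)\le V_{t-1}(G_{t-1})$ holds at $g=\pm1$, and hence on $[-1,1]$ by convexity. Summing over $t$ and using (1) bounds the regret by $V_0(0)$. Following the maximizers in the recursion expresses $V_0(0)$ as an expectation of the form in Proposition 2.

For the lower bound, suppose that the class realizes every $\pm\gamma$ pattern on some $D\le T$ entries. Query each of them $q=\lfloor T/D\rfloor$ times, with losses $|u-\epsilon_t|$ for independent uniform signs $\epsilon_t$. Use the zero loss on any remaining rounds.

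The algorithm's expected loss per query is at least $1$, while a comparator loses $1-\epsilon_tU_{i_tj_t}$. Khintchine's inequality [20] states that
$$\mathbb E|\epsilon_1+\dots+\epsilon_q|\ge\sqrt{q/2}.\tag{6}$$
So the expected regret is at least $\gamma D\sqrt{q/2}\ge\frac\gamma2\sqrt{DT}$.

One-dimensional factors allow $(D,\gamma)=(m,1)$. The factors $P_i=e_i$ and $Q_j\in m^{-1/p}\{\pm1\}^m$ allow $(D,\gamma)=(mn,m^{-1/p})$. These two choices give the claim. □

### 4.4. The Computational Lower Bound

**Proof of Theorem 2(c).** Put $r=\lceil p/2\rceil-1\ge1$, so that $2r<p$ and $s<r+1$. Suppose that an efficient algorithm has expected regret at most $B\sqrt{mT}$ for a constant $B$.

For each $d\ge2r+1$ of the form $2^h-1$, there is a $(2r+1)$-wise uniform linear code $\mathcal C$ of length $d$ with $|\mathcal C|\le2(d+1)^r$ [21]. Put $\gamma=|\mathcal C|^{-1/p}$. Since $r/p<1/2$, we can fix $d$ so that
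$$\gamma\sqrt d\ge5(B+2).$$

Given $m$ constraints on $\nu$ variables, create one row per constraint and $n=d\nu$ columns indexed by $[\nu]\times[d]$. Let $q$ be the largest odd integer not exceeding $T/(md)$. Then $q\ge T/(3md)$.

For the constraint $(J,y)$ of row $i$ and each $b\in[d]$, query column $(J_b,b)$ of that row $q$ times. To generate the labels $\epsilon_t$ for these queries, draw $q$ uniform signs and negate all of them if their majority differs from $y_b$. Use the losses $|u-\epsilon_t|$, and the zero loss on any remaining rounds.

Let $\bar u_t$ be the prediction clipped to $[-1,1]$, and let $Z=\sum_t\epsilon_t\bar u_t$, summed over these $mdq$ queries. Clipping does not increase the loss, and the clipped predictions have total loss $mdq-Z$.

*Random instances.* The labels are independent uniform signs, independent of the queried positions. Thus $Z$ is a sum of martingale differences, and $\mathbb EZ^2\le T$.

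*Half-satisfiable instances.* Let $x$ satisfy at least half of the constraints. Index the coordinates by $\mathcal C$ and set
$$Q_{(j,b)}=\gamma\,(x_j\omega_b)_{\omega\in\mathcal C}.$$
These vectors have unit $\ell_p$-norm. If constraint $i$ is satisfied, let $P_i$ be the basis vector of the codeword $(y_bx_{J_b})_b$. Otherwise, let $P_i=0$. In a satisfied row, the resulting matrix $U\in\mathcal U_p$ equals $\gamma y_b$ in column $(J_b,b)$. By (6) and the regret bound,
$$\mathbb EZ\ge\frac{md\gamma}2\sqrt{q/2}-B\sqrt{mT}\ge\Big(\frac{\gamma\sqrt d}5-B\Big)\sqrt{mT}\ge2\sqrt{mT}.$$

*The test.* Repeat the experiment $T$ times independently on the given instance. Accept if the average $\bar Z$ is at least $\sqrt{mT}$. For a random instance, $\mathbb E\bar Z^2\le T$, so the test accepts with probability at most $1/m$. For a fixed half-satisfiable instance, $|Z|\le T$ gives $\mathrm{Var}(\bar Z)\le T$, so the test rejects with probability at most $1/m$.

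Since $m=\Theta(\nu^s)$, this contradicts Hypothesis 1 with $w=2r+1$. □

### 4.5. Binary Matrix Completion and Unknown Quantum Measurements

We return to even $p$ and arbitrary side information $N$. For labels $y_t\in\{\pm1\}$ and a margin $\gamma\in(0,1]$, let
$$\mathrm{hloss}(U,\gamma)=\sum_t[1-y_tU_{i_tj_t}/\gamma]_+.$$

**Corollary 2.** *Run Algorithm 1 with $\eta=\gamma/(12p\kappa)$ and predict the sign of $\hat u_t$. Use $g_t=-y_t$ after a mistake and $g_t=0$ otherwise. For every $U$ as in Theorem 1, the number of mistakes satisfies*
$$M\le\frac{48p\max\{m,\widehat{\mathcal D}m^{1-2/p}\}}{\gamma^2}+2\,\mathrm{hloss}(U,\gamma).$$

**Proof.** We always have $g_t\hat u_t\ge0$. Hence (3) gives
$$\gamma\big(M-\mathrm{hloss}(U,\gamma)\big)\le24pC/\gamma+\gamma M/2.$$
Rearranging proves the claim. □

The Schatten case has a further consequence. Let $U_{ij}=\mathrm{Tr}(\rho_iA_j)$, where the $\rho_i$ are $k\times k$ density matrices and the $A_j$ are measurement operators with $0\preceq A_j\preceq E$. If the $A_j$ are known, applying [22] to each row gives regret $O(\sqrt{mT\ln k})$.

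If the measurements are also unknown, we can use $\|\rho_i\|_{p'}\le1$ and $\|A_j\|_p\le k^{1/p}$. Multiplying the predictions of Algorithm 1 by $k^{1/p}$ then gives regret
$$O\Big(\sqrt{r\,k^{1/r}(m+n^r)\,T}\Big)$$
for every integer $r\geq1$. The max-norm bound is the case $r=1$. A factor of this form appears for dictionaries in the batch result of [9].

## 5. Connection to a Batch Setting

Let $(i_t,j_t,y_t)$ be independent samples from an arbitrary distribution. Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz, and write $L(f)=\mathbb E\,\ell(f(i,j),y)$.

We apply the standard online-to-batch conversion [23]. Let $f_t(i,j)$ be the prediction that the algorithm of Theorem 1 would make at $(i,j)$ after the first $t-1$ samples. Output $\bar f=\frac1T\sum_tf_t$.

**Corollary 3.** *For every $U$ as in Theorem 1,*
$$\mathbb E\,L(\bar f)\le L(U)+7\sqrt{pC/T}.$$

**Proof.** The function $f_t$ is independent of sample $t$, so $\mathbb EL(f_t)=\mathbb E\,\ell(\hat u_t,y_t)$. Take expectations in the regret bound and use convexity of $L$. □

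For $m\ge\widehat{\mathcal D}^{p/2}$, the excess risk is $O(\sqrt{pm/T})$. This matches, including the dependence on $p$, the guarantee of $p$-norm algorithms that are given the best features in advance. The comparison with support vector machines in [1] is the case $p=2$. Side information lowers the number of rows required from $n^{p/2}$ to $\widehat{\mathcal D}^{p/2}$.

## 6. Conclusions

We determined the minimax regret for matrices that factor through $\ell_p$ and attained it efficiently for every even $p$. Under Hypothesis 1, these are the only exponents $p\ge2$ for which this is possible for all shapes. The upper bounds and the minimax lower bound are unconditional.

Three questions remain open. We have not determined the exact polynomial-time regret when $n^{\lfloor p/2\rfloor}<m<n^{\lceil p/2\rceil}$. Our upper bounds hold for every horizon, but we prove their optimality only for $T\ge mn$. Finally, Theorem 1 allows side information only on the columns, whereas [1] allows it on both sides when $p=2$.

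## Appendix A. Proof of Proposition 2

We bound an operator norm of the random matrix $G=\sum_t\epsilon_te_{i_t}e_{j_t}^\top$. Such norms are classical for independent entries [24], but here the positions are adaptive. The passage from sign vectors to arbitrary vectors follows the dyadic method of Kahn and Szemerédi [25].

### A.1. Balancing the Rows and Columns

If $T<\max\{m,n\}$, the trivial bound $T\le\sqrt{C_pT}$ suffices. Otherwise, replace a row by a fresh copy each time it has been used $\lceil T/m\rceil$ times. Do the same for columns with $\lceil T/n\rceil$.

The new positions still depend only on past signs, and at most $2m$ rows and $2n$ columns are needed. Duplicating factors shows that the supremum does not decrease. After doubling $m$ and $n$, we may therefore assume that each row is used at most $4T/m$ times and each column at most $4T/n$ times.

### A.2. Sign Vectors

**Lemma A1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le1$ that has the following property. Let $u\in\{0,\pm1\}^m$ and $v\in\{0,\pm1\}^n$ have support sizes $a=\alpha m\ge1$ and $b=\beta n\ge1$. Put*
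$$\mu=\min\{\alpha,\beta\},\qquad\rho=\mu/\beta,\qquad L=a\ln(4/\rho)+b\ln(4e/\beta).$$
*Then $u^\top Gv\le2(2+\Xi)\sqrt{T\mu L}$.*

**Proof.** Fix $v$ and $a$, and put $\theta=\sqrt{L/(4T\mu)}$. Let $S_i=(Gv)_i$, and let $N_i$ count the rounds with $i_t=i$ and $v_{j_t}\ne0$. Then $N_i\le4T/m$ and $\sum_iN_i\le4T\beta$.

For a fixed vector $w$, the inequality $\cosh x\le e^{x^2/2}$, applied round by round, gives
$$\mathbb E\exp\Big(\sum_i\big(\theta w_iS_i-\theta^2w_i^2N_i/2\big)\Big)\le1.$$
Average this over independent $w_i$ that equal $0$ with probability $1-\rho$ and are uniform signs otherwise. We obtain $\mathbb E\Lambda_{v,a}\le1$, where
$$\Lambda_{v,a}=\prod_i\big(1-\rho+\rho\cosh(\theta S_i)\,e^{-\theta^2N_i/2}\big).$$

Now let $u$ have support size $a$. For $i$ in its support, the $i$-th factor is at least $\frac\rho2e^{\theta u_iS_i-\theta^2N_i/2}$. For other $i$, it is at least $e^{-\rho\theta^2N_i/2}$, by Jensen's inequality. Both $\sum_{i:u_i\ne0}N_i$ and $\rho\sum_iN_i$ are at most $4T\mu$. Hence
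$$\theta\,u^\top Gv\le\ln\Lambda_{v,a}+a\ln(2/\rho)+4\theta^2T\mu.\tag{A1}$$

At most $(2e/\beta)^b$ vectors $v$ have support size $b$. So
$$\Xi=\sum_{v\ne0}\sum_{a=1}^m2^{-a}(4e/\beta)^{-b}\Lambda_{v,a}$$
has expectation at most $1$. Substitute $\ln\Lambda_{v,a}\le\ln\Xi+a\ln2+b\ln(4e/\beta)$ into (A1). Since $L\ge1$, this gives
$$\theta\,u^\top Gv\le\ln\Xi+2L\le(2+\Xi)L.$$
Dividing by $\theta$ proves the claim. □

### A.3. Arbitrary Factors

We use the normalized norms
$$|u|_{p'}=\Big(\frac1m\sum_i|u_i|^{p'}\Big)^{1/p'},\qquad|v|_p=\Big(\frac1n\sum_j|v_j|^p\Big)^{1/p}.$$
Let $u_1^*\ge u_2^*\ge\cdots$ be the sorted absolute values of $u\in\mathbb R^m$. For $0\le k\le\log_2m$, form a block from the coordinates of ranks $2^k,\dots,\min\{2^{k+1}-1,m\}$. The restriction of $u$ to this block is $u_{2^k}^*$ times a convex combination of sign vectors with support size $2^k$.

Put $\alpha_k=2^k/m$ and $A_k=u_{2^k}^*\alpha_k^{1/p'}$. By monotonicity, $\sum_kA_k^{p'}\le2|u|_{p'}^{p'}$. Decompose $v$ in the same way, with $\beta_h=2^h/n$ and $B_h=v_{2^h}^*\beta_h^{1/p}$. Then $\sum_hB_h^p\le2|v|_p^p$.

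Let $\sigma=1/2-1/p>0$. Apply Lemma A1 to each pair of blocks, using
$$\sqrt{\mu L}\le\sqrt{m\mu\alpha\ln(4/\rho)}+\sqrt{n\alpha\beta\ln(4e/\beta)}.$$
We obtain
$$u^\top Gv\le2(2+\Xi)\sqrt T\sum_{k,h}A_kB_h\Big(\sqrt m\,\varphi(\alpha_k/\beta_h)+\sqrt n\,\alpha_k^{-\sigma}\beta_h^\sigma\sqrt{\ln(4e/\beta_h)}\Big),$$
where
$$\varphi(x)=\begin{cases}x^{1/p}\sqrt{\ln(4/x)}&\text{if }x\le1,\\ x^{-\sigma}\sqrt{\ln4}&\text{if }x\ge1.\end{cases}$$

The ratios $\alpha_k/\beta_h$ are geometric in each index. Thus the matrix with entries $\varphi(\alpha_k/\beta_h)$ has row and column sums $O_p(1)$. By Hölder's inequality,
$$\sum_{k,h}A_kB_h\,\varphi(\alpha_k/\beta_h)=O_p(1)\,\|A\|_{p'}\|B\|_p.$$
For the second term, we have $\sum_k\alpha_k^{-\sigma}=O_p(m^\sigma)$ and $\sum_h\beta_h^\sigma\sqrt{\ln(4e/\beta_h)}=O_p(1)$. Therefore, simultaneously for all $u$ and $v$,
$$u^\top Gv\le O_p(1)\,(2+\Xi)\sqrt{C_pT}\;|u|_{p'}|v|_p.\tag{A2}$$

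Finally, write $U\in\mathcal U_p$ as $PQ^\top=\sum_lu_lv_l^\top$, where $u_l$ and $v_l$ are the columns of $P$ and $Q$. Hölder's inequality gives
$$\sum_l|u_l|_{p'}|v_l|_p\le\Big(\frac1m\sum_i\|P_i\|_{p'}^{p'}\Big)^{1/p'}\Big(\frac1n\sum_j\|Q_j\|_p^p\Big)^{1/p}\le1.$$
Sum (A2) over $l$, take the supremum over $U$, and take expectations. □

## References

1. Liu, Y.; Moridomi, K.; Hatano, K.; Takimoto, E. An online semi-definite programming with a generalized log-determinant regularizer and its applications. *Mathematics* **2022**, *10*, 1055.
2. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *SIAM J. Comput.* **2017**, *46*, 744–773.
3. Christiano, P. Online local learning via semidefinite programming. In Proceedings of STOC, 2014.
4. Moridomi, K.; Hatano, K.; Takimoto, E. Online linear optimization with the log-determinant regularizer. *IEICE Trans. Inf. Syst.* **2018**, *101*, 1511–1520.
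5. Herbster, M.; Pasteris, S.; Pontil, M. Mistake bounds for binary matrix completion. In Proceedings of NeurIPS, 2016.
6. Herbster, M.; Pasteris, S.; Tse, L. Online matrix completion with side information. In Proceedings of NeurIPS, 2020.
7. Grove, A.J.; Littlestone, N.; Schuurmans, D. General convergence results for linear discriminant updates. *Mach. Learn.* **2001**, *43*, 173–210.
8. Gentile, C. The robustness of the p-norm algorithms. *Mach. Learn.* **2003**, *53*, 265–299.
9. Hazan, E.; Ma, T. A non-generative framework and convex relaxations for unsupervised learning. In Proceedings of NeurIPS, 2016.
10. Barak, B.; Brandão, F.; Harrow, A.; Kelner, J.; Steurer, D.; Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. In Proceedings of STOC, 2012.
11. Awasthi, P.; Charikar, M.; Lai, K.A.; Risteski, A. Label optimal regret bounds for online local learning. In Proceedings of COLT, 2015.
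12. Daniely, A.; Linial, N.; Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In Proceedings of NeurIPS, 2013.
13. Barak, B.; Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. In Proceedings of COLT, 2016.
14. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer, 1988.
15. Feige, U. Relations between average case complexity and approximation complexity. In Proceedings of STOC, 2002.
16. Kothari, P.K.; Mori, R.; O'Donnell, R.; Witmer, D. Sum of squares lower bounds for refuting any CSP. In Proceedings of STOC, 2017.
17. Bergh, J.; Löfström, J. *Interpolation Spaces: An Introduction*; Springer, 1976.
18. Pisier, G.; Xu, Q. Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 2; North-Holland, 2003.
19. Rakhlin, A.; Shamir, O.; Sridharan, K. Relax and randomize: From value to algorithms. In Proceedings of NeurIPS, 2012.
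20. Szarek, S.J. On the best constants in the Khinchin inequality. *Studia Math.* **1976**, *58*, 197–208.
21. Alon, N.; Babai, L.; Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **1986**, *7*, 567–583.
22. Aaronson, S.; Chen, X.; Hazan, E.; Kale, S.; Nayak, A. Online learning of quantum states. In Proceedings of NeurIPS, 2018.
23. Cesa-Bianchi, N.; Conconi, A.; Gentile, C. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory* **2004**, *50*, 2050–2057.
24. Bennett, G.; Goodman, V.; Newman, C.M. Norms of random matrices. *Pacific J. Math.* **1975**, *59*, 359–365.
25. Friedman, J.; Kahn, J.; Szemerédi, E. On the second eigenvalue of random regular graphs. In Proceedings of STOC, 1989.
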